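# The exact worst case of the iterated max-function approach in semi-infinite multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The max-function approach tests a feasible point of a multiobjective fractional problem for $\epsilon$-efficiency by means of one minimax subproblem. If the test fails, it can be repeated at the minimizer. We determine how long this can continue, for convex-concave ratios on a compact convex set and exactly solved subproblems. With the number of objectives unrestricted, we characterize all finite sequences of positive residuals that can occur. If each denominator varies by a factor of at most $\kappa$, the worst-case linear rate over all numbers of objectives is the root $q$ of $\prod_{l\ge1}(1-q^l)=1/\kappa$. Thus $1-q\sim\pi^2/(6\ln\kappa)$, against $1/\kappa$ without convexity. For positive tolerances, let $R$ bound the ratio of the initial residual to the size of the tolerance. With no bound on $\kappa$, the worst-case number of steps is $(3/\pi^2+o(1))\ln^2R$, and for $m\ge2$ objectives it has order $\ln R\cdot\min\{\ln R,\,m/\ln m\}$. The lower bounds in the convex case use only linear ratios on a simplex.

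**Keywords:** semi-infinite multiobjective fractional programming; max-function approach; approximate efficient solution; Dinkelbach method; worst-case analysis; Euler function

## 1. Introduction

In semi-infinite multiobjective fractional programming, several ratios $f_i/g_i$ are minimized over a set defined by a possibly infinite family of inequalities. Computed points are usually efficient only up to a vector tolerance $\epsilon$, in the sense of Loridan (1984).

Moustaid and Dali (2024), extending the max-function approach of Gutiérrez, Jiménez and Novo (2006), attach to a feasible point $\bar x$ the problem of minimizing
$$\max_{1\le i\le m}\{f_i(x)-\nu_ig_i(x)\},\qquad \nu_i=f_i(\bar x)/g_i(\bar x)-\epsilon_i .$$
Their sufficient condition for $\epsilon$-efficiency of $\bar x$ rests on the positivity of its optimal value. When the value is not positive, a minimizer improves every ratio by at least $\epsilon_i$, and it is natural to test this point in turn. We ask: *how many times can the test fail?*

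For one ratio and $\epsilon=0$, this iteration is the method of Dinkelbach (1967). Schaible (1976) proved its superlinear convergence. Radzik (1998) bounded its length through an inequality between two consecutive steps. Accelerations and optimal methods for one ratio are studied by Dadush et al. (2020), by Chen, Zheng and Xia (2025), and in the preprint arXiv:2612.46638.

For several ratios, Crouzeix, Ferland and Schaible (1985) use one parameter common to all ratios in order to minimize the largest of them. They obtain a linear rate of the form $1-1/\kappa$, where $\kappa$ compares the largest and the smallest denominator. Borde and Crouzeix (1987) obtain superlinear rates for a normalized version under regularity conditions. Parametric iterations have also been proposed for multiobjective problems (see Valipour, Yaghoobi and Mashinchi, 2014), and we claim no novelty for the iteration itself. To our knowledge, its worst case as the number of objectives and the range of the denominators grow has not been determined.

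The classical argument gives the rate $1-1/\kappa$ for our iteration too. It also gives about $R$ steps, where $R$ is the initial residual divided by the size of the tolerance. Neither bound can be improved without convexity. We show that convexity improves both exponentially, and we find the sharp constants. The reason is that the multiplier vector of one subproblem constrains all later iterates at once. A geometric mean turns these constraints into scalar inequalities that do not involve the number of objectives, and these inequalities turn out to be sufficient as well as necessary. Describing the runs of a method by such inequalities is an idea from performance estimation (Drori and Teboulle, 2014; Taylor, Hendrickx and Glineur, 2017). Throughout, the feasible set is compact and the subproblems are solved exactly. No constraint qualification is needed.

Section 2 collects the tools. Section 3 characterizes the residual sequences and derives the exact linear rate. Section 4 applies this to the number of steps needed to reach an $\epsilon$-efficient solution.

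## 2. Preliminaries

Let $\Sigma_m:=\{\rho\in\mathbb R^m_+:\sum_i\rho_i=1\}$ and $\zeta:=\pi^2/6$. We use the following theorem of the alternative.

**Theorem 2.1** (Fan, Glicksberg and Hoffman, 1957) *Let $\phi_1,\dots,\phi_m$ be real convex functions on a nonempty convex set $D$. If $\max_i\phi_i\ge0$ on $D$, then there is $\rho\in\Sigma_m$ with $\sum_i\rho_i\phi_i\ge0$ on $D$.*

For $\rho\in\Sigma_m$ and $u\in(0,\infty)^m$, put $G_\rho(u):=\prod_iu_i^{\rho_i}$. Then $G_\rho(u)\le\sum_i\rho_iu_i$. Applying this to the vectors with entries $u_i/(u_i+v_i)$ and $v_i/(u_i+v_i)$ and adding gives the classical inequality $G_\rho(u+v)\ge G_\rho(u)+G_\rho(v)$.

**Lemma 2.1** *Let $u,v\in(0,\infty)^m$, $\alpha\ge0$, $\delta>0$ and $u_i':=u_i+\alpha+\delta/v_i$. If $\sum_i\rho_iv_iu_i'\le D$, then*
$$(1-\delta/D)\,G_\rho(u')\ge G_\rho(u)+\alpha .$$

**Proof** We have $G_\rho(u')\ge G_\rho(u)+\alpha+\delta/G_\rho(v)$ and $G_\rho(v)G_\rho(u')\le D$. Eliminate $G_\rho(v)$. ■

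The Euler function $\varphi(q):=\prod_{l\ge1}(1-q^l)$ decreases continuously from $1$ to $0$ on $(0,1)$. For $1<\kappa<\infty$, define $q(\kappa)$ and $\lambda(\kappa)$ by
$$\varphi(q(\kappa))=1/\kappa,\qquad \lambda(\kappa):=-\ln q(\kappa).$$
The function $\chi(s):=-\ln(1-e^{-s})$ is decreasing, and $\int_0^\infty\chi=\zeta$. Comparing the sum $-\ln\varphi(e^{-\lambda})=\sum_{l\ge1}\chi(l\lambda)$ with integrals gives
$$\zeta-\int_0^\lambda\chi\;\le\;-\lambda\ln\varphi(e^{-\lambda})\;\le\;\zeta .$$
Consequently,
$$\varphi(e^{-\lambda})\ge e^{-\zeta/\lambda}\quad(\lambda>0),\qquad \lim_{\kappa\to\infty}\lambda(\kappa)\ln\kappa=\zeta. \tag{1}$$

For numbers $\Delta_0>\dots>\Delta_N>0$ and $0\le k\le j\le N$, we write
$$Q_{k,j}:=\prod_{l=k+1}^{j}\Big(1-\frac{\Delta_l}{\Delta_k}\Big),\qquad Q_{k,k}=1 .$$

**Lemma 2.2** *Let $1<\kappa<\infty$ and $A:=e^2/(e-1)<4.31$. If $Q_{k,N}\ge1/\kappa$ for all $k<N$, then $\Delta_N\le A\,q(\kappa)^N\Delta_0$.*

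**Proof** Write $q=q(\kappa)$, $\lambda=\lambda(\kappa)$ and $\beta=e/(e-1)$. Put
$$u_j:=\Delta_{N-j}/\Delta_N,\qquad \tau_j:=(q^{-j}+\beta)/A .$$
It suffices to prove $u_j\ge\tau_j$ for $0\le j\le N$, which we do by induction. If $j\lambda<1$, then $\tau_j\le(e+\beta)/A=1\le u_j$.

Let $j\lambda\ge1$, and suppose that $u_l\ge\tau_l$ for $l<j$ but $u_j<\tau_j$. Then
$$\frac1\kappa\le\prod_{l<j}\Big(1-\frac{u_l}{u_j}\Big)<\prod_{l<j}\Big(1-\frac{\tau_l}{\tau_j}\Big)=(1+\beta q^j)^{-j}\prod_{l=1}^j(1-q^l). \tag{2}$$
Since $q^j\le1/e$, we have $\beta\ge1/(1-q^j)$, and hence $(1+\beta q^j)^{-1}\le1-q^j$. Moreover, $1-\theta x\ge(1-x)^\theta$ for $\theta,x\in(0,1)$, and $\sum_{l\ge1}q^l=1/(e^\lambda-1)\le1/\lambda\le j$. Therefore
$$\prod_{l\ge1}(1-q^lq^j)\ge(1-q^j)^j\ge(1+\beta q^j)^{-j}.$$
So the right-hand side of (2) is at most $\varphi(q)=1/\kappa$, a contradiction. ■

## 3. Necessary and sufficient conditions for residual sequences

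We consider the problem
$$(P)\qquad\inf_{x\in\mathcal F}\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big),\qquad \mathcal F:=\{x\in C:\ h_t(x)\le0,\ t\in T\}.$$
Here $C\subset\mathbb R^n$ is closed and convex, $T$ is arbitrary, and $f_i,-g_i,h_t:\mathbb R^n\to\mathbb R$ are convex. We assume that $\mathcal F$ is nonempty and compact, and that $f_i\ge0$ and $g_i>0$ on $\mathcal F$.

Put $r_i:=f_i/g_i$, $r:=(r_1,\dots,r_m)$ and $\underline g_i:=\min_{\mathcal F}g_i$. We call
$$\max_i\ \max_{x\in\mathcal F}\ g_i(x)/\underline g_i\qquad\text{and}\qquad\min_i\ \epsilon_i\,\underline g_i$$
the *spread* of $(P)$ and the *size* of the tolerance $\epsilon\in\mathbb R^m_+$, respectively.

**Definition 3.1** *A point $\bar x\in\mathcal F$ is $\epsilon$-efficient if no $x\in\mathcal F$ satisfies $r_i(x)\le r_i(\bar x)-\epsilon_i$ for all $i$, with at least one strict inequality.*

**Definition 3.2** *A run starts at a point $x_0\in\mathcal F$. Given $x_k$, put*
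$$\nu^k:=r(x_k)-\epsilon,\qquad\Psi_k:=\max_i\{f_i-\nu^k_ig_i\},\qquad\Delta_k:=-\min_{\mathcal F}\Psi_k .$$
*If the residual $\Delta_k$ is negative, the run stops at $x_k$. Otherwise it makes a step to any minimizer $x_{k+1}$ of $\Psi_k$ on $\mathcal F$.*

If some $\nu_i^k$ is negative, then $\Psi_k>0$ on $\mathcal F$ and the run stops. Otherwise $\Psi_k$ is convex.

We have $\Psi_k(x_k)=\gamma_0:=\max_i\epsilon_ig_i(x_k)$. So $\Delta_k<0$ holds exactly when $x_k$ minimizes $\Psi_k$ up to an error $\gamma<\gamma_0$. This is the test in Lemma 3.1(ii) of Moustaid and Dali (2024).

In the next two lemmas, the spread is at most $\kappa<\infty$ and the size of $\epsilon$ is at least $\eta\ge0$. Part ii) of the first lemma follows the argument of Crouzeix, Ferland and Schaible (1985).

**Lemma 3.1** *i) If $\Delta_k<0$, then $x_k$ is $\epsilon$-efficient.*

*ii) If $\Delta_k\ge0$, then*
$$r_i(x_{k+1})\le\nu_i^k-\Delta_k/g_i(x_{k+1})\quad(i=1,\dots,m), \tag{3}$$
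$$\Delta_{k+1}\le(1-1/\kappa)\Delta_k-\eta. \tag{4}$$

**Proof** i) For every $x\in\mathcal F$ we have $\Psi_k(x)>0$, so $r_i(x)>r_i(x_k)-\epsilon_i$ for some $i$.

ii) Inequality (3) restates $\Psi_k(x_{k+1})\le-\Delta_k$. For $x\in\mathcal F$ it gives
$$(\nu_i^k-\nu_i^{k+1})g_i(x)\ge\Delta_k\frac{g_i(x)}{g_i(x_{k+1})}+\epsilon_ig_i(x)\ge\frac{\Delta_k}{\kappa}+\eta .$$
Hence $\Psi_{k+1}\ge\Psi_k+\Delta_k/\kappa+\eta$ on $\mathcal F$, which proves (4). ■

In particular, positive residuals are strictly decreasing. Given $\eta\ge0$, positive numbers $\Delta_0,\dots,\Delta_N$ and vectors $y_0,\dots,y_N\in[1,\kappa]^m$, we write
$$S_i^{k,j}:=\sum_{l=k}^j\frac{\Delta_l}{y_{l,i}}+(j-k)\eta\qquad(0\le k\le j\le N).$$

**Lemma 3.2** *Consider a run with $\Delta_N>0$, and put $y_{l,i}:=g_i(x_{l+1})/\underline g_i$. For every $k\le N$ there is $\rho^k\in\Sigma_m$ such that*
$$\sum_{i=1}^m\rho^k_i\,y_{j,i}\,S_i^{k,j}\le\Delta_k\qquad(k\le j\le N). \tag{5}$$

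**Proof** Since $\Delta_k>0$, we have $\nu^k\in\mathbb R^m_+$. Theorem 2.1, applied to the convex functions $f_i-\nu_i^kg_i+\Delta_k$, gives $\rho^k\in\Sigma_m$ with
$$\sum_i\rho_i^k(\nu_i^kg_i-f_i)\le\Delta_k\quad\text{on }\mathcal F .$$
Add the inequalities (3) for the indices $k,\dots,j$ and use $r_i(x_l)-\nu_i^l=\epsilon_i\ge\eta/\underline g_i$. This gives $\underline g_i(\nu_i^k-r_i(x_{j+1}))\ge S_i^{k,j}$. Thus $(\nu_i^kg_i-f_i)(x_{j+1})\ge y_{j,i}S_i^{k,j}$, and (5) follows. ■

To state the converse, we introduce the following terminology.

**Definition 3.3** *Positive numbers $\Delta_0,\dots,\Delta_N$ are realized with $(m,\kappa,\eta)$ if they are the first residuals of a run on a problem with $m$ linear ratios on a simplex, spread at most $\kappa$, and a tolerance of size $\eta$. They are strictly realized if, in addition, each of $\Psi_0,\dots,\Psi_N$ has a unique minimizer.*

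**Lemma 3.3** *Let $\eta\ge0$, $\Delta_k>0$, $y_k\in[1,\kappa]^m$ and $\rho^k\in\Sigma_m$ $(0\le k\le N)$ satisfy (5) for all $k<j$. Then $\Delta_0,\dots,\Delta_N$ are realized with $(m,\kappa,\eta)$. If these inequalities are strict, they are strictly realized.*

**Proof** Let $\mathcal F$ be the unit simplex of $\mathbb R^{N+2}$, with vertices $x_0,\dots,x_{N+1}$, and let $\epsilon=(\eta,\dots,\eta)$. Put $r_i^{N+1}:=0$ and $r_i^k:=r_i^{k+1}+\Delta_k/y_{k,i}+\eta$. Define linear functions by
$$g_i(x_0):=1,\qquad g_i(x_{k+1}):=y_{k,i},\qquad f_i(x_k):=r_i^k\,g_i(x_k).$$
Then $f_i\ge0$ on $\mathcal F$, $\underline g_i=1$, and the spread is at most $\kappa$.

Fix $k\le N$ and let $\nu^k=r(x_k)-\epsilon$. We have
$$(f_i-\nu_i^kg_i)(x_j)\ge0\quad(j\le k),\qquad (f_i-\nu_i^kg_i)(x_{j+1})=-y_{j,i}S_i^{k,j}\quad(j\ge k). \tag{6}$$
In particular, $\Psi_k(x_{k+1})=-\Delta_k$. By (5) and (6), the linear minorant $\sum_i\rho_i^k(f_i-\nu_i^kg_i)$ of $\Psi_k$ is at least $-\Delta_k$ at every vertex. Hence $x_{k+1}$ minimizes $\Psi_k$. In the strict case the minorant exceeds $-\Delta_k$ at all other vertices, so the minimizer is unique. ■

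In the next construction, each objective supplies the multipliers for a block of consecutive steps.

**Proposition 3.1** *Let $1<\kappa<\infty$, $\eta\ge0$, $N\ge1$ and $\Delta_0>\dots>\Delta_N>0$. Partition $\{0,\dots,N-1\}$ into $m$ blocks of consecutive integers. For a block $\{a,\dots,b\}$ and $a<j\le N$, put*
$$c(j):=\min\{j-1,b\},\qquad p_a:=1,\qquad p_j:=p_{j-1}\big(1-\Delta_j/\Delta_{c(j)}\big).$$
*Suppose that every block satisfies*
$$p_N\ge\frac1\kappa+\eta\sum_{j=a+1}^N\frac{p_{j-1}}{\Delta_{c(j)}}. \tag{7}$$
*Then $\Delta_0,\dots,\Delta_N$ are realized with $(m,\kappa,\eta)$. They are strictly realized if (7) is strict for every block.*

**Proof** Let $\{a,\dots,b\}$ be the $i$-th block, and let $\theta\ge1$. Define an increasing sequence by
$$\sigma_a:=1/\kappa,\qquad\Big(1-\frac{\Delta_j}{\Delta_{c(j)}}\Big)\sigma_j=\theta\Big(\sigma_{j-1}+\frac{\eta}{\Delta_{c(j)}}\Big)\quad(a<j\le N).$$
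For $\theta=1$, the product $p_N\sigma_N$ equals the right-hand side of (7), so $\sigma_N\le1$. If (7) is strict, then by continuity $\sigma_N\le1$ for some $\theta>1$, and we choose such a $\theta$.

Put $y_{j,i}:=1/\sigma_j$ for $j\ge a$ and $y_{j,i}:=\kappa$ for $j<a$. For $k$ in the block, let $\rho^k$ be the $i$-th unit vector. The choice of $\rho^N$ is irrelevant.

For $k$ in the block, (5) reads $S_i^{k,j}\le\Delta_k\sigma_j$. This holds with equality for $j=k$. For $j>k$ we have $k\le c(j)$, so $\Delta_k\ge\Delta_{c(j)}$. By induction on $j$,
$$S_i^{k,j}\le\Delta_k\sigma_{j-1}+\eta+\Delta_j\sigma_j\le\Delta_k\Big(\sigma_{j-1}+\frac{\eta}{\Delta_{c(j)}}+\frac{\Delta_j}{\Delta_{c(j)}}\sigma_j\Big)\le\Delta_k\sigma_j .$$
The last inequality is strict if $\theta>1$. Now apply Lemma 3.3. ■

We can now state the main result of this section.

**Theorem 3.1** *Let $1<\kappa<\infty$, $\eta\ge0$, $N\ge1$ and $\Delta_0>\dots>\Delta_N>0$.*

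*i) Suppose that these numbers are the first residuals of a run on a problem $(P)$ with spread at most $\kappa$ and a tolerance of size at least $\eta$. Then*
$$Q_{k,N}\ \ge\ \frac1\kappa+\frac{\eta}{\Delta_k}\sum_{j=k}^{N-1}Q_{k,j}\qquad(k=0,\dots,N-1). \tag{8}$$

*ii) Conversely, if (8) holds, then the numbers are realized with $(N,\kappa,\eta)$. They are strictly realized if all the inequalities (8) are strict.*

**Proof** i) Fix $k<N$, take $\rho=\rho^k$ from Lemma 3.2, and put $G_j:=G_\rho(S^{k,j})$. For $j>k$ we have $S_i^{k,j}=S_i^{k,j-1}+\eta+\Delta_j/y_{j,i}$. By (5) and Lemma 2.1,
$$(1-\Delta_j/\Delta_k)\,G_j\ge G_{j-1}+\eta .$$
Multiplying by $Q_{k,j-1}$ and summing over $j=k+1,\dots,N$ gives
$$Q_{k,N}\,G_N\ge G_k+\eta\sum_{j=k}^{N-1}Q_{k,j}.$$
Now $G_k=\Delta_k/G_\rho(y_k)\ge\Delta_k/\kappa$. By (5), also $G_N\le\Delta_k/G_\rho(y_N)\le\Delta_k$. This proves (8).

ii) Apply Proposition 3.1 with the $N$ blocks $\{k\}$. For such a block, $c(j)=k$ and $p_j=Q_{k,j}$, so (7) is (8). ■

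The characterization yields the worst-case linear rate, with an absolute constant.

**Theorem 3.2** *Let $1<\kappa<\infty$ and $q=q(\kappa)$.*

*i) Every run on a problem $(P)$ with spread at most $\kappa$ satisfies $\Delta_N\le4.31\,q^N\Delta_0$ whenever $\Delta_N>0$, for all $n$, $m$, $T$ and $\epsilon$.*

*ii) For every $N\ge1$, the numbers $1,q,\dots,q^N$ are strictly realized with $(N,\kappa,0)$.*

*iii) $1-q(\kappa)\sim\pi^2/(6\ln\kappa)$ as $\kappa\to\infty$.*

**Proof** Part i) follows from Theorem 3.1 i) and Lemma 2.2. For ii), we have $Q_{k,N}=\prod_{l=1}^{N-k}(1-q^l)>\varphi(q)=1/\kappa$, so Theorem 3.1 ii) applies. Part iii) follows from (1). ■

**Remark 3.1** For $\epsilon=0$, the residual measures the quality of $x_k$. Indeed, replacing $\nu^k$ by $\nu^k-\epsilon'$ raises $\Psi_k$ by at least the size of $\epsilon'$. So $x_k$ is $\epsilon'$-efficient for every $\epsilon'$ of size greater than $\Delta_k$.

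The first example shows that two ratios already allow behaviour that is impossible for one.

**Example 3.1** Let $\mathcal F$ be the unit simplex of $\mathbb R^4$, with vertices $x_0,\dots,x_3$, and let $\epsilon=0$. Identifying linear functions with their coefficient vectors, take
$$f_1=(12,20,4,0),\quad g_1=(3,8,4,3),\quad f_2=(12,12,6,0),\quad g_2=(1,2,2,1).$$
The spread is $8/3$. Following the vertices in order gives:

| $k$ | $\nu^k$ | $f_1-\nu_1^kg_1$ | $f_2-\nu_2^kg_2$ | $\Delta_k$ |
|---|---|---|---|---|
| 0 | $(4,12)$ | $(0,-12,-12,-12)$ | $(0,-12,-18,-12)$ | 12 |
| 1 | $(5/2,6)$ | $(9/2,0,-6,-15/2)$ | $(6,0,-6,-6)$ | 6 |
| 2 | $(1,3)$ | $(9,12,0,-3)$ | $(9,6,0,-3)$ | 3 |

In each row $x_{k+1}$ minimizes $\Psi_k$, so this is a run. Since $Q_{0,2}=\frac12\cdot\frac34=\frac38$, Theorem 3.1 shows that no problem with a smaller spread has these residuals.

For $m=1$ and $\epsilon=0$, Radzik's inequality (see Dadush et al., 2020, Lemma 3.1) states that
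$$\frac{\Delta_{k+1}}{\Delta_k}+\frac{g_1(x_{k+2})}{g_1(x_{k+1})}\le1 .$$
With one ratio, the same residuals would therefore need a spread of at least $4$.

The second example shows that convexity cannot be dropped.

**Example 3.2** Lemma 3.1 does not use convexity. Let $\Delta_0,\dots,\Delta_N>0$ satisfy (4) with equality. Take $m=N$, $y_{j,j}=1$, and $y_{l,j}=\kappa$ for $l\ne j$. Define $f_i$, $g_i$ and $\epsilon$ as in the proof of Lemma 3.3, but let the feasible set consist of the vertices only. For $j>k$,
$$y_{j,j}S_j^{k,j}=\sum_{l=k}^{j-1}\Big(\frac{\Delta_l}{\kappa}+\eta\Big)+\Delta_j=\Delta_k .$$
By (6), $x_{k+1}$ minimizes $\Psi_k$, with value $-\Delta_k$. So (4) can be an equality at every step.

For $\eta=0$, the worst-case rate without convexity is thus exactly $1-1/\kappa$. For $\eta=1$, $\Delta_0=R>1$ and $\kappa=R^2$, each step lowers the residual by at most $1+1/R$. Hence there are runs with at least $R-1$ steps.

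## 4. Application

We now count the steps needed to reach an $\epsilon$-efficient solution. Let $\epsilon$ have size $\eta>0$, and let $\Delta_0\le R\eta$ with $R\ge1$. By (4), the run stops after at most $R+1$ steps. Moreover, $\Delta_k\ge\eta$ at every step except possibly the last.

For $1<\kappa\le\infty$, let $W(\kappa,R)$ be the largest number of steps of such a run, over all problems $(P)$ with spread at most $\kappa$. Let $W_m(R)$ be the largest number over all problems with $m$ objectives and arbitrary spread. In both cases $n$ and $T$ are unrestricted. Repeating an objective shows that $W_m(R)$ is nondecreasing in $m$.

**Theorem 4.1** *Let $K:=\min\{\kappa,R\}$. Then*
$$W(\kappa,R)=\Big(\frac{6}{\pi^2}+o(1)\Big)\ln K\,\Big(\ln R-\frac12\ln K\Big)$$
*uniformly as $K\to\infty$. In particular,*
$$W(\infty,R)=\Big(\frac3{\pi^2}+o(1)\Big)\ln^2R\qquad(R\to\infty).$$

**Proof** Put $L:=\ln R$, $\Lambda:=\ln K$ and
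$$I:=\int_0^L\min\{s,\Lambda\}\,ds=\Lambda(L-\Lambda/2)\ge\Lambda L/2 .$$
We must show that $W(\kappa,R)\sim I/\zeta$.

*Upper bound.* Assume $\Lambda\ge1$ and let $w:=\sqrt\Lambda$. Each index $k$ with $\Delta_k\ge\eta$ satisfies $pw\le\ln(\Delta_k/\eta)<(p+1)w$ for one integer $p$ with $0\le p\le L/w$. Fix $p$ and let $a,\dots,b$ be the corresponding indices. Put $\Lambda_p:=\min\{(p+1)w,\Lambda\}$.

Apply (8) with $N=b$, keeping only the first term of the sum. This gives
$$Q_{k,b}\ge\frac1\kappa+\frac\eta{\Delta_k}\ge e^{-\Lambda_p}\qquad(a\le k<b).$$
Lemma 2.2 yields $e^{-w}\le\Delta_b/\Delta_a\le A\,q(e^{\Lambda_p})^{b-a}$. Since $\Lambda_p\ge w\to\infty$, (1) shows that, uniformly in $p$,
$$b-a+1\le1+\frac{w+\ln A}{\lambda(e^{\Lambda_p})}=(1+o(1))\frac{w\Lambda_p}{\zeta}.$$
Finally,
$$\sum_pw\Lambda_p\le\int_w^{L+2w}\min\{s,\Lambda\}\,ds\le I+2w\Lambda=(1+o(1))I .$$
At most one step has not been counted, so the upper bound follows.

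*Lower bound.* Fix $\delta\in(0,1)$, let $\Lambda$ be large, and take $\eta=1$. Define
$$u_0:=\delta\Lambda,\qquad v_j:=\min\{u_j,\Lambda\},\qquad\lambda_j:=\frac{\zeta}{(1-\delta)v_{j-1}},\qquad u_j:=u_{j-1}+\lambda_j .$$
Let $N$ be the last index with $u_N\le L$, and put $\Delta_{N-j}:=e^{u_j}$ for $0\le j\le N$. Then $\Delta_0\le R$.

Let $1\le j\le N$ and $k=N-j$. The sequence $(\lambda_j)$ is nonincreasing, so $\Delta_{k+l}/\Delta_k\le e^{-l\lambda_j}$ for $1\le l\le j$. By (1),
$$Q_{k,N}\ge e^{-\zeta/\lambda_j}\ge e^{-(1-\delta)v_j}.$$
Every $\lambda_l$ is at least $1/\Lambda$, so $j\le\Lambda u_j$. Also $u_j\ge v_j\ge\delta\Lambda\ge1$, and $ue^{-u}$ decreases for $u\ge1$. Hence the right-hand side of (8), with $K$ in place of $\kappa$, is at most
$$e^{-\Lambda}+je^{-u_j}\le e^{-v_j}+\Lambda v_je^{-v_j}\le(1+\Lambda^2)e^{-v_j}.$$
This is smaller than $e^{-(1-\delta)v_j}$ as soon as $e^{\delta^2\Lambda}>1+\Lambda^2$. By Theorem 3.1 ii), the sequence is strictly realized with $(N,K,1)$. Thus $W(\kappa,R)\ge N+1$.

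It remains to estimate $N$. For every $j\ge1$,
$$\int_{u_{j-1}}^{u_j}\min\{s,\Lambda\}\,ds\le\lambda_j(v_{j-1}+\lambda_j)\le\frac\zeta{1-\delta}+\lambda_1^2 .$$
Summing over $j\le N+1$ and using $u_{N+1}>L$, we get
$$(N+1)\Big(\frac{\zeta}{1-\delta}+\lambda_1^2\Big)\ge I-\frac{\delta^2\Lambda^2}{2}\ge(1-\delta^2)I .$$
Since $\lambda_1\to0$ as $\Lambda\to\infty$ and $\delta$ is arbitrary, the proof is complete. ■

These examples use one objective per step. To find how many objectives are really needed, we let the denominators serve as a potential, as Radzik does for one ratio.

**Lemma 4.1** *Consider a run with $m$ objectives, a tolerance of size $\eta>0$, and $\eta\le\Delta_N\le\Delta_0\le R\eta$. There are numbers $V_0\ge\dots\ge V_N$ such that $V_0-V_N\le m\ln(2R)$ and*
$$V_k-V_j\ge\ln\frac1{m\,Q_{k,j}}\qquad(0\le k<j\le N).$$

**Proof** With $y_l$ as in Lemma 3.2, put
$$z_{l,i}:=\Big(\frac1{y_{l,i}}+\frac\eta{\Delta_l}\Big)^{-1},\qquad M_{k,i}:=\max_{k\le l\le N}z_{l,i},\qquad V_k:=\sum_{i=1}^m\ln M_{k,i}.$$
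Each $M_{k,i}$ is nonincreasing in $k$. Since $z_{l,i}\in[\frac12,R]$, we have $V_0-V_N\le m\ln(2R)$.

Fix $k<j$ and let $\rho=\rho^k$. For $l\ge k$, put
$$U_i^l:=S_i^{k,l}+\eta=\sum_{p=k}^l\frac{\Delta_p}{z_{p,i}} .$$
From $y_{l,i}S_i^{k,l}\ge\Delta_l$ we get $U_i^l\le S_i^{k,l}(1+\eta y_{l,i}/\Delta_l)$, that is, $z_{l,i}U_i^l\le y_{l,i}S_i^{k,l}$. So (5) gives
$$\sum_i\rho_iz_{l,i}U_i^l\le\Delta_k\qquad(k\le l\le N). \tag{9}$$
Since $U_i^l\ge U_i^j$ for $l\ge j$, it follows that
$$\rho_iU_i^jM_{j,i}\le\Delta_k\qquad(i=1,\dots,m). \tag{10}$$

On the other hand, (9) and Lemma 2.1 with $\alpha=0$ give
$$Q_{k,j}\,G_\rho(U^j)\ge G_\rho(U^k)=\Delta_k/G_\rho(z_k).$$
Hence $\sum_i\rho_iU_i^jz_{k,i}\ge\Delta_k/Q_{k,j}$. Some index $i$ therefore satisfies $\rho_iU_i^jM_{k,i}\ge\Delta_k/(mQ_{k,j})$. For this $i$, (10) gives $M_{k,i}/M_{j,i}\ge1/(mQ_{k,j})$. The other terms of $V_k-V_j$ are nonnegative. ■

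**Theorem 4.2** *i) There are absolute constants $c_1,c_2>0$ such that, for all $m\ge2$ and $R\ge e$,*
$$c_1\ln R\,\min\Big\{\ln R,\frac m{\ln m}\Big\}\le W_m(R)\le c_2\ln R\,\min\Big\{\ln R,\frac m{\ln m}\Big\}.$$

*ii) If $m\to\infty$ and $m/\ln m=o(\ln R)$, then*
$$W_m(R)=(1+o(1))\,\frac{m\ln R}{\ln m}.$$

**Proof** Put $L:=\ln R$ and $\mu:=m/\ln m$.

*Upper bounds.* Fix an integer $d\ge3$ and put $H:=m^{1-1/d}$. Let $N$ be the last index with $\Delta_N\ge\eta$. (If there is none, the run has at most one step.) Consider the $\lfloor N/d\rfloor$ pairs $(k,k+d)$ with $k=0,d,2d,\dots$ and $k+d\le N$.

At most $HL$ pairs satisfy $\Delta_{k+d}\le e^{-1/H}\Delta_k$. For every other pair, each factor of $Q_{k,k+d}$ is less than $1/H$, so $Q_{k,k+d}\le m^{1-d}$. By Lemma 4.1, such a pair has $V_k-V_{k+d}\ge(d-2)\ln m$. So there are at most $\mu\ln(2R)/(d-2)$ of them. The run has at most $N+2$ steps, whence
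$$W_m(R)\le1+d+d\,m^{1-1/d}L+\frac d{d-2}\,\mu\ln(2R). \tag{11}$$

For $d=3$, (11) gives $W_m(R)=O(\mu L)$. Theorem 4.1 gives $W_m(R)\le W(\infty,R)=O(L^2)$. This proves the upper bound in i). For the upper bound in ii), pass to the limit in (11) with $d$ fixed, and then let $d\to\infty$.

*Lower bounds.* Let $\ell\ge1$ be an integer and let $H\ge1$ now be arbitrary. Take
$$N:=m\ell,\qquad\eta:=1,\qquad\kappa:=R,\qquad\Delta_k:=Re^{-k/H},$$
and split $\{0,\dots,N-1\}$ into $m$ blocks of length $\ell$. By (1), each block satisfies
$$p_N\ge(1-e^{-1/H})^{\ell-1}\varphi(e^{-1/H})\ge(2H)^{-\ell}e^{-\zeta H}.$$
The right-hand side of (7) is at most $(N+1)e^{N/H}/R$. Proposition 3.1 therefore shows that $W_m(R)>m\ell$ whenever
$$\ell\ln(2H)+\zeta H+\frac{m\ell}H+\ln(m\ell+1)<L. \tag{12}$$

For ii), fix $\delta\in(0,1)$ and take
$$H:=\min\{\sqrt{\mu L},\,m\},\qquad\ell:=\lfloor(1-\delta)L/\ln m\rfloor .$$
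Then $H/\mu\to\infty$, $H/L\to0$ and $\ell\to\infty$. The first term of (12) is at most $(1-\delta+o(1))L$, and the other three are $o(L)$. Thus $W_m(R)\ge(1-\delta-o(1))\mu L$. Let $\delta\to0$.

For i), we may assume that $L$ is large, because $W_m(R)\ge1$. Suppose first that $\mu\le L/8$. Take $H:=\mu$ and $\ell:=\lfloor L/(8\ln m)\rfloor$. We have $\ell\ge1$, since $\ln m\le\mu$. Because $\ln(2\mu)\le3\ln m$, the four terms of (12) are at most $3L/8$, $L/4$, $L/8$ and $\ln(L^2+1)$, respectively. So (12) holds, and $W_m(R)>m\ell\ge\mu L/16$.

If $\mu>L/8$, let $m'$ be the largest integer with $m'/\ln m'\le L/8$. For large $L$ we have $m'<m$ and $m'/\ln m'\ge L/16$. By the first case, $W_m(R)\ge W_{m'}(R)\ge L^2/256$. ■

**Remark 4.1** i) By Theorem 4.2, the order $\ln^2R$ is reached exactly when $m$ is at least of order $\ln R\,\ln\ln R$.

ii) The sequences constructed for the lower bounds of this section are strictly realized. No rule for choosing among minimizers can therefore improve the asymptotic estimates.

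iii) The constraints enter the proofs only through the convexity and compactness of $\mathcal F$. The upper bounds thus also cover the cone-constrained problem in Section 4 of Moustaid and Dali (2024), whenever its feasible set is compact.

iv) The results count exactly solved subproblems of this particular iteration, and are not lower bounds for other methods. We have not determined the worst case when $m$ and $\kappa$ are both restricted, nor the leading constant of $W_m(R)$ for fixed $m$ or for $m$ of order $\ln R\,\ln\ln R$.
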